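# Simon–Lieb Inequalities and Divergence of the Correlation Length for Planar Ising Spin Glasses on the Nishimori Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two inequalities of the Simon–Lieb type are proved on the Nishimori line for Ising spin glasses with independent pair interactions on planar graphs, one for spin correlations and one for disorder correlations. We apply them to the square lattice, for a class of bond distributions that includes the $\pm J$ and Gaussian ones. There they give finite-size criteria for exponential decay and for ferromagnetic order. We deduce that the correlation length diverges at an inverse temperature $\beta_\xi$ not exceeding that of the multicritical point, at least as fast as a constant times $1/(\delta\log(1/\delta))$, where $\delta=\beta_\xi-\beta$. At the multicritical point, the averaged spin correlation along an axis and a fractional moment of the disorder correlation are both bounded below by powers of the distance. We do not prove that $\beta_\xi$ is the multicritical point itself.

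**Keywords:** spin glass, Nishimori line, Simon–Lieb inequality, multicritical point, correlation length, gauge theory

## 1. Introduction

For ferromagnetic Ising models, the Griffiths inequalities allow one to define a transition point, and the Simon–Lieb inequality [1,2] shows that this point is critical. One form of the latter is

$$
\langle S_xS_y\rangle\le\sum_{u\in U,\ w\notin U}\beta J_{uw}\langle S_xS_u\rangle_U\,\langle S_wS_y\rangle , \tag{1}
$$

where $x\in U$, $y\notin U$, and $\langle\cdots\rangle_U$ refers to the system restricted to $U$. It turns smallness of the correlations in one finite box into exponential decay. A strict inequality for one box survives a small change of temperature, so exponential decay cannot hold at the transition point.

The proof of (1) needs ferromagnetic interactions. For spin glasses on the Nishimori line [3], Griffiths inequalities were obtained by Morita, Nishimori and Contucci [4] for Gaussian randomness, and by Kitatani [5] for a class that includes $\pm J$ randomness. They give the thermodynamic limit of the averaged correlations and compare the multicritical points of different lattices. They do not describe the correlations near such a point.

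The most studied case is the $\pm J$ model on the square lattice, whose multicritical point is also identified with the decoding threshold of the toric code [6]. Numerically it lies at an antiferromagnetic bond concentration of about $0.109$, with exponents $\nu\simeq1.5$ and $\eta\simeq0.18$ [7].

Rigorous results on the correlations stay away from this point. Comparison with percolation [8,9] gives exponential decay for concentrations above about $0.146$, and Peierls or multiscale arguments give order at low concentrations [10,11]. The closest analogue of (1) that we know is due to Abbe and Boix-Adserà [12], who bound the averaged squared correlation by a sum over paths on series-parallel graphs. The theorem of Aizenman and Wehr [13] concerns derivatives of the free energy, not the correlation length. The bound $\nu\ge2/d$ of Chayes, Chayes, Fisher and Spencer [14] concerns a length defined by a finite-volume event, and a finite-size criterion is needed to relate that length to the decay of correlations.

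It is therefore natural to ask whether the correlation length on the Nishimori line really diverges, and whether the multicritical point really is critical. To our knowledge neither has been proved.

We prove two inequalities of the Simon–Lieb type for independent pair interactions on planar graphs, assuming only the Nishimori condition. On the square lattice, for the distributions (8) below, they imply that the correlation length diverges and obeys $\nu\ge1$ up to a logarithm. They also imply power-law lower bounds on both spin and disorder correlations at the multicritical point.

The main idea is as follows. For arbitrary signs of the interactions, a planar Ising model has Pfaffian relations, but they concern products of spin and disorder operators [15–17]. On the Nishimori line, the disorder operators drop out of the average of the absolute value. A fermionic expansion therefore becomes an inequality among ordinary spin correlations. We expand on both sides of a cut, following the finite-volume criteria for Anderson localization of Aizenman, Schenker, Friedrich and Hundertmark [18].

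## 2. The model and the averaged correlations

Let $G$ be a finite graph with site set $V$, with multiple bonds allowed, and let

$$
{\cal H}=-\sum_eJ_eS_e,\qquad S_e=S_iS_j\ \text{ for } e=ij .
$$

As in ref. 5, each bond may have its own inverse temperature $\beta_e$. The $J_e$ are independent, and their distributions satisfy the Nishimori condition

$$
P_e(-J)=e^{-2\beta_eJ}P_e(J). \tag{2}
$$

Put $t_e=\tanh\beta_eJ_e$, and let $Q_e(J)=(P_e(J)+P_e(-J))/2$. Condition (2) says that $P_e=(1+t_e)Q_e$. We write $[\cdots]$ for the configurational average and $\mathbb E$ for the average with respect to $\prod_eQ_e$. The average $\mathbb E$ is invariant under reversing the signs of any fixed set of bonds.

Sets of sites are added modulo 2. With $S_A=\prod_{i\in A}S_i$, define

$$
Z_A(t)=2^{-|V|}\sum_SS_A\prod_e(1+t_eS_e)=\sum_{F:\,\partial F=A}\ \prod_{e\in F}t_e , \tag{3}
$$

where $\partial F$ is the set of sites of odd degree in the bond set $F$. We write $Z=Z_\emptyset$. Then $\langle S_A\rangle=Z_A/Z$ and $|Z_A|\le Z$.

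Suppose that a function $h(J)$ is multiplied by $\sigma_A$ under every gauge transformation $J_{ij}\to\sigma_i\sigma_jJ_{ij}$. Averaging the identity $[h]=\mathbb E\,h\prod_e(1+t_e)$ over $\sigma$ gives

$$
[h]=\mathbb E\,hZ_A . \tag{4}
$$

In particular,

$$
C_G(x,y):=[\langle S_xS_y\rangle]=[\langle S_xS_y\rangle^2]=\mathbb E\frac{Z_{x+y}^2}{Z},\qquad
g_G(x,y):=[\,|\langle S_xS_y\rangle|\,]=\mathbb E|Z_{x+y}| , \tag{5}
$$

so that

$$
g_G^2\le C_G\le g_G\le1 . \tag{6}
$$

Now let $G$ be drawn in the plane. For a curve $\gamma$, let $t^\gamma$ be obtained from $t$ by reversing the sign of $t_e$ each time $\gamma$ crosses $e$. If $\gamma$ avoids the sites and joins the faces $p$ and $q$, the disorder correlation [15] is

$$
\mu_G(p,q)=Z(t^\gamma)/Z(t).
$$

It is gauge invariant and does not depend on the choice of $\gamma$. By (4) and the invariance of $\mathbb E$ under $t\to t^\gamma$,

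$$
b_G(p,q):=[\mu_G(p,q)^{1/3}]=\mathbb E\,Z(t)^{2/3}Z(t^\gamma)^{1/3}=[\mu_G(p,q)^{2/3}] . \tag{7}
$$

A fractional moment is needed because $[\mu_G]=1$ on the whole Nishimori line [19].

On the square lattice we take all $\beta_e=\beta>0$ and

$$
P_\beta(dJ)=\frac{e^{\beta J}P_0(dJ)}{M(\beta)},\qquad M(\beta)=\int e^{\beta J}P_0(dJ). \tag{8}
$$

Here $P_0$ is symmetric and not concentrated at $0$, and $M(\beta)$ is finite for every $\beta$. These distributions satisfy the two conditions of ref. 5, and include the $\pm J$ and Gaussian distributions.

A bond is called *frozen* if $t_e=1$ under $P_e$, so that $t_e=\pm1$ under $Q_e$. We use two elementary properties, derived in Appendix A.

**(i)** $C_G$ and $g_G$ do not decrease, and $b_G$ does not increase, when a bond is added, when a bond is frozen, or when $\beta$ is increased in (8).

**(ii)** Freezing the bond $e$ multiplies $g_G$ by at most $1/\kappa_e$, where $\kappa_e=[\,|t_e|\,]$.

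For $C_G$, property (i) is the second Griffiths inequality of refs. 4 and 5.

Let $|x|$ be the maximum norm, $\Lambda_L=\{x\in\mathbb Z^2:|x|\le L\}$ and $e_1=(1,0)$. We denote by $C$ and $g$ the increasing limits of $C_{\Lambda_L}$ and $g_{\Lambda_L}$. The correlation length is defined by

$$
\frac1{\xi(\beta)}=\limsup_{n\to\infty}\,-\frac1n\log C(0,ne_1). \tag{9}
$$

Let $m_N=[\langle S_0\rangle]$ with the spins outside $\Lambda_N$ fixed to $+1$. This equals $C_{G_N}(0,y)$, where the planar graph $G_N$ is obtained by identifying all exterior sites with one site $y$. Equivalently, one may freeze the exterior bonds. By (i), $m(\beta)=\lim_Nm_N$ exists and is nondecreasing in $\beta$. The multicritical point is

$$
\beta_c=\sup\{\beta:m(\beta)=0\}.
$$

Finally, we identify a plaquette with its center. Let $D_n(p)$ be the block of $2n\times2n$ sites centered at the plaquette $p$, with free boundary conditions, and put

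$$
B_n=b_{D_n(p)}(p,\text{outer face}). \tag{10}
$$

## 3. The inequalities on the Nishimori line

Let $\Gamma$ be a simple closed curve that avoids the sites of $G$ and crosses each bond at most once. Let $U$ and $W$ be the subgraphs inside and outside $\Gamma$. The crossed bonds are $u_1w_1,\dots,u_kw_k$, in cyclic order, with $u_i\in U$ and $w_i\in W$. We write $t_i$ and $\kappa_i$ for the quantities of the bond $u_iw_i$.

**Theorem 1 (first inequality).** *Let $G$ be a finite plane graph whose interactions are independent and satisfy (2). For $x\in U$ and $y\in W$,*

$$
g_G(x,y)\le\Big(\sum_{i=1}^k\kappa_i\,g_U(x,u_i)\Big)\Big(\sum_{j=1}^kg_W(w_j,y)\Big). \tag{11}
$$

**Theorem 2 (second inequality).** *Let $G$ be as in Theorem 1 and connected. If every dual path from the face $p$ to the face $q$ visits the set of faces $X$, then*

$$
b_G(p,q)\le\sum_{f\in X}\sqrt{b_G(p,f)\,b_G(f,q)} . \tag{12}
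$$

On the square lattice, put $\kappa=[\,|t_e|\,]$ and $\lambda=[t_e]=\mathbb E\,t_e^2>0$. Let $u_iw_i$ run over the $k=4(2L+1)$ bonds leaving $\Lambda_L$, and define

$$
\varphi_L(\beta)=k\kappa\sum_{i=1}^kg_{\Lambda_L}(0,u_i),\qquad v_n(\beta)=3072\,n^2B_n . \tag{13}
$$

Both are averages in a finite system. By dominated convergence they are continuous in $\beta$.

**Theorem 3.** *On the square lattice with the bond distribution (8), there are numbers $\beta_\xi$ and $\beta_\mu$ with $0<\beta_\xi\le\beta_c\le\beta_\mu<\infty$ such that the following hold.*

*(a) The four conditions*

$$
\beta<\beta_\xi,\qquad\xi(\beta)<\infty,\qquad\sum_xg(0,x)<\infty,\qquad\varphi_L(\beta)<1\ \text{for some }L\ge0
$$

*are equivalent. They imply that $C(0,x)$ and $m_N$ decay exponentially in $|x|$ and $N$.*

*(b) There is $c>0$ such that, for all sufficiently small $\delta>0$,*

$$
\xi(\beta_\xi-\delta)\ge\frac{c}{\delta\log(1/\delta)} . \tag{14}
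$$

*(c) For $\beta\ge\beta_\xi$ and all $n\ge1$,*

$$
\sum_{|x|=n}g(0,x)\ge\frac1{24n},\qquad C(0,ne_1)\ge\frac{\lambda^3}{(2n+2)^{16}} . \tag{15}
$$

*(d) We have $\beta>\beta_\mu$ if and only if $v_n(\beta)<1$ for some $n\ge1$. In that case $m(\beta)>0$ and $B_n=O(e^{-c'\sqrt n})$ for some $c'>0$. For $\beta\le\beta_\mu$ and all $n\ge1$,*

$$
B_n\ge\frac1{3072\,n^2}. \tag{16}
$$

*In particular, (15) and (16) both hold at the multicritical point.*

Each of the two inequalities is proved in two steps. We first transform the correlation at fixed interactions, and then average it on the Nishimori line. Theorem 3 is proved in §6.

## 4. The proof of the first inequality

### 4.1 The transformation of the spin correlation

Let $H$ be a graph drawn in a disc, with terminals $1,\dots,k$ of degree one on the boundary circle in cyclic order. Let $x$ be an interior site. Let $\gamma$ be a curve in the disc from $x$ to a boundary point between the terminals $k$ and $1$, avoiding the other sites. For a set $I$ of terminals, let $I_{<i}$ be the set of its elements smaller than $i$. If $|I|$ is odd, then for arbitrary real weights

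$$
Z^H(t)\,Z^H_{x+I}(t^\gamma)=\sum_{i\in I}(-1)^{|I_{<i}|}\,Z^H_{x+i}(t^\gamma)\,Z^H_{I\setminus i}(t). \tag{17}
$$

This is a form of the known Pfaffian relation for order–disorder operators [15–17]. Since the signs matter, we derive it in Appendix B.

Cut $G$ along $\Gamma$, and give the half-bonds weight $1$. On the sphere both sides of $\Gamma$ are discs, so we obtain two graphs $H\supset U$ and $H'\supset W$ of the above type. They satisfy $Z^H=Z^U>0$ and $Z^{H'}=Z^W>0$.

Choose a curve $\gamma$ from $x$ in the first disc and a curve $\gamma'$ from $y$ in the second, as in (17). Let $t'$ be the weights on $G$ with the sign changes caused by both curves. Sorting the terms of (3) by the set $I$ of crossed bonds that they use, we have

$$
Z_{x+y}(t')=\sum_{|I|\ \mathrm{odd}}t_I\,Z^H_{x+I}(t^\gamma)\,Z^{H'}_{y+I}(t^{\gamma'}),\qquad t_I=\prod_{i\in I}t_i .
$$

We apply (17) to both factors and obtain

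$$
Z_{x+y}(t')=\sum_{i,j=1}^k\frac{Z^H_{x+i}(t^\gamma)}{Z^U(t)}\;T_{ij}\;\frac{Z^{H'}_{y+j}(t^{\gamma'})}{Z^W(t)}, \tag{18}
$$

where

$$
T_{ij}=\sum_{|I|\ \mathrm{odd},\ I\ni i,j}(-1)^{|I_{<i}|+|I_{<j}|}\,t_I\,Z^H_{I\setminus i}(t)\,Z^{H'}_{I\setminus j}(t). \tag{19}
$$

The sum (19) can be evaluated. Let $G_{ij}$ be $G$ without the crossed bonds $i$ and $j$. Let $\tilde t$ be $t$ with the signs reversed on the crossed bonds whose indices lie strictly between $i$ and $j$.

For $i=j$ the sign in (19) is $+1$. For $i\ne j$ it is $-1$ times a factor $-1$ for each element of $I$ strictly between $i$ and $j$. Hence

$$
T_{ii}=t_i\,Z^{G_{ii}}(t),\qquad T_{ij}=-t_it_j\,Z^{G_{ij}}_{u_j+w_i}(\tilde t\,)\quad(i\neq j).
$$

In both cases,

$$
|T_{ij}|\le|t_i|\,Z^{G_{ij}}(\tilde t\,). \tag{20}
$$

### 4.2 The spin correlation on the Nishimori line

Let $\mathbb E_\Gamma$ be the symmetrized average over the crossed bonds alone. The function $Z^{G_{ij}}(\tilde t\,)$ does not depend on $t_i$, and it is affine in each remaining crossed weight. These weights are independent and have mean zero. Thus (20) gives

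$$
\mathbb E_\Gamma|T_{ij}|\le\kappa_i\,Z^U(t)\,Z^W(t). \tag{21}
$$

The two fractions in (18) do not depend on the crossed weights, and (21) cancels their denominators. Therefore

$$
\mathbb E_\Gamma|Z_{x+y}(t')|\le\sum_{i,j}\kappa_i\,|Z^U_{x+u_i}(t^\gamma)|\,|Z^W_{y+w_j}(t^{\gamma'})| . \tag{22}
$$

We now average over the remaining bonds. The two factors on the right are independent. The sign changes along $\gamma$ and $\gamma'$ are deterministic, so they leave $\mathbb E$ invariant. By (5), the result is (11). ∎

## 5. The proof of the second inequality

### 5.1 The transformation of the disorder correlation

Put $\rho_e=(1-t_e)/(1+t_e)\ge0$. For a set $A$ of faces, let

$$
Y_A=\sum_{\eta:\,\partial\eta=A}\ \prod_{e\in\eta}\rho_e ,
$$

where $\eta$ runs over sets of dual bonds. Describing a spin configuration by its domain walls gives $\mu_G(p,q)=Y_{p+q}/Y_\emptyset$.

We use the standard switching of a path between two configurations. If $\pi$ is a subset of the symmetric difference $\eta\triangle\eta'$, then the map

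$$
(\eta,\eta')\longmapsto(\eta\triangle\pi,\ \eta'\triangle\pi) \tag{23}
$$

preserves both $\eta\triangle\eta'$ and the product of the two weights. If $\pi$ is chosen as a function of $\eta\triangle\eta'$ alone, the map is injective.

Suppose $\partial\eta=p+q$ and $\partial\eta'=\emptyset$. Then $\eta\triangle\eta'$ contains a simple path from $p$ to $q$. Choose one by a fixed rule, and let $\pi$ be its initial part up to the first visited face $f\in X$. After (23), the two boundaries are $f+q$ and $p+f$. Thus $Y_{p+q}Y_\emptyset\le\sum_{f\in X}Y_{p+f}Y_{f+q}$, that is,

$$
\mu_G(p,q)\le\sum_{f\in X}\mu_G(p,f)\,\mu_G(f,q). \tag{24}
$$

We record another consequence for later use. Let $\eta$ and $\eta'$ be the domain walls of two independent thermal replicas. Switching a path from $f$ to $f'$ gives

$$
\mathrm{Prob}\big(f\text{ and }f'\text{ are connected in }\eta\triangle\eta'\ \big|\ J\big)\le\min\{1,\mu_G(f,f')^2\}\le\mu_G(f,f')^{1/3}. \tag{25}
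$$

This also holds when some bonds are frozen, since they simply have $\rho_e=0$.

### 5.2 The disorder correlation on the Nishimori line

The function $s\mapsto s^{1/3}$ is subadditive. Hence (24) and the Schwarz inequality give

$$
[\mu_G(p,q)^{1/3}]\le\sum_{f\in X}[\mu_G(p,f)^{2/3}]^{1/2}\,[\mu_G(f,q)^{2/3}]^{1/2}.
$$

By (7), the moments of orders $2/3$ and $1/3$ are equal. This proves (12). ∎

## 6. The consequences for the square lattice

### 6.1 The criterion for exponential decay

We apply (11) with $U=z+\Lambda_L$ and bound $g_W$ by $g_G$ using (i). If $y\notin z+\Lambda_L$, this gives

$$
g(z,y)\le\varphi_L\max_{|w-z|=L+1}g(w,y). \tag{26}
$$

The same inequality holds in $G_N$, with $y$ the exterior site, whenever $z+\Lambda_L\subset\Lambda_N$. By iteration and (6),

$$
C(0,x)\le g(0,x)\le\varphi_L^{\lfloor|x|/(L+1)\rfloor},\qquad m_N\le\varphi_L^{\lfloor(N+1)/(L+1)\rfloor}. \tag{27}
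$$

Thus $\varphi_L<1$ implies exponential decay, and with it $\xi<\infty$, $\sum_xg(0,x)<\infty$ and $m=0$.

### 6.2 The lower bounds on the spin correlation

For $L\ge1$, let $R_L=\{1,\dots,L\}\times\{-L,\dots,L\}$. Take a site $w$ in its left column and a site $u$ in its right column.

Place $2j$ copies of $R_L$ side by side, each the mirror image of the previous one. Join the exit site of each copy to the entrance site of the next by a single horizontal bond. Append $r+1$ horizontal bonds to the last exit site. The two ends of this subgraph differ by $(2Lj+r)e_1$.

The joining bonds are bridges, so the correlation between the two ends is a product of independent factors. By (i),

$$
C\big(0,(2Lj+r)e_1\big)\ge\big(\lambda\,C_{R_L}(w,u)\big)^{2j}\lambda^r . \tag{28}
$$

Letting $j\to\infty$ with $0\le r<2L$, we obtain, for every $\beta$,

$$
\frac1\xi\le-\frac1L\log\big(\lambda\,C_{R_L}(w,u)\big). \tag{29}
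$$

Now suppose that $\varphi_L\ge1$ for all $L$. For $L\ge1$, each boundary site of $\Lambda_L$ occurs at most twice among the $u_i$. Hence

$$
\sum_{|x|=L}g(0,x)\ge\frac1{8(2L+1)}\ge\frac1{24L},
$$

which is the first bound in (15).

Also, some boundary site $u$ satisfies $g_{\Lambda_L}(0,u)\ge(4(2L+1))^{-2}$. By symmetry we may take $u$ in the right column. We apply (11) to $\Lambda_L$, cut between the columns $0$ and $1$, so that $W=R_L$. Since $2L+1$ bonds are crossed,

$$
g_{\Lambda_L}(0,u)\le(2L+1)^2\max_wg_{R_L}(w,u),
$$

where $w$ runs over the left column of $R_L$. Thus there are sites $w$ and $u$ in the left and right columns with

$$
g_{R_L}(w,u)\ge(4L+2)^{-4}. \tag{30}
$$

For $n\ge2$, use (28) with $L=\lfloor n/2\rfloor$, $j=1$ and $r\le1$. Together with (6) and (30), this gives the second bound in (15). For $n=1$ that bound follows from $C(0,e_1)\ge\lambda$. In particular, $\xi=\infty$ and $\sum_xg(0,x)=\infty$.

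We have shown that the last three conditions in (a) are equivalent. The set of $\beta$ where they hold is open, because each $\varphi_L$ is continuous. It contains all small $\beta$, because $\varphi_0=16\kappa\to0$ as $\beta\to0$. Since $\xi$ is nondecreasing by (i), this set is an interval $(0,\beta_\xi)$. On it $m=0$, so $\beta_\xi\le\beta_c$.

This proves (a) and (c). The finiteness of $\beta_\xi$ follows from §6.5, which does not use §6.3.

### 6.3 The divergence of the correlation length

Let $\beta=\beta_\xi-\delta$ with $\delta$ small, and put $L=\lfloor1/\delta\rfloor$. Choose $w$ and $u$ satisfying (30) at $\beta_\xi$. We transfer this bound to $\beta$ by analytic continuation in the bond distribution. Define

$$
h(J)=\operatorname{sign}Z^{R_L}_{w+u}(\tanh\beta_\xi J),\qquad
\Phi(z)=\int h(J)\prod_{e\in R_L}P_{\beta_\xi+z/L}(dJ_e),
$$

where $\operatorname{sign}0=0$ and (8) is used with a complex parameter.

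For real $a$ and $s$,

$$
\frac{|M(a+is)|}{M(a)}\ge1-\frac{s^2}2\operatorname{Var}_{P_a}(J).
$$

The rectangle $R_L$ has at most $6L^2$ bonds. Hence, for large $L$, the function $\Phi$ is holomorphic in a neighborhood of the disc $|z|\le3$, and on this disc

$$
|\Phi(z)|\le(1-c_1L^{-2})^{-6L^2}\le K. \tag{31}
$$

The constants $c_1$ and $K\ge1$ do not depend on $L$.

A gauge transformation multiplies $h$ by $\sigma_w\sigma_u$. By (4) and (30),

$$
\Phi(0)=g_{R_L}(w,u)\big|_{\beta_\xi}\ge(4L+2)^{-4}. \tag{32}
$$

For $z\in[-2,-1]$, the number $\beta'=\beta_\xi+z/L$ lies in $(0,\beta]$. By (4), (6) and (i),

$$
|\Phi(z)|\le g_{R_L}(w,u)\big|_{\beta'}\le\varepsilon:=\Big(C_{R_L}(w,u)\big|_{\beta}\Big)^{1/2}. \tag{33}
$$

We use the two-constants theorem [20] in the following form. If a holomorphic function is bounded by $K$ on $|z|\le3$ and by $\varepsilon\le K$ on $[-2,-1]$, then its modulus at $0$ is at most $\varepsilon^\omega K^{1-\omega}$. Here $\omega\in(0,1)$ is an absolute constant, the harmonic measure of the segment seen from $0$ in the slit disc.

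From (31)–(33) we conclude that $C_{R_L}(w,u)\ge c_2L^{-8/\omega}$ at $\beta$, with $c_2>0$. The quantity $\lambda$ is bounded below near $\beta_\xi$. Thus (29) gives $1/\xi(\beta)\le c_3(\log L)/L$, which is (14).

### 6.4 The criterion for decay of the disorder correlation

Write $D_n=D_n(p)$. Removing the bonds between $D_{2n}$ and its complement splits $D_{4n}$ into

$$
A_1=D_{2n},\qquad A_2=D_{4n}\setminus D_{2n}.
$$

For $a=1,2$, let $p_a$ be the face of $A_a$ containing $p$, and let $q_a$ be its outer face. Both $Z(t)$ and $Z(t^\gamma)$ factorize over the two parts, so (7) and (i) give

$$
B_{4n}\le b_{A_1}(p_1,q_1)\,b_{A_2}(p_2,q_2).
$$

We apply (12) to $A_1$ with $X$ the $8n$ plaquettes at distance $n$ from $p$. We apply it to $A_2$ with $X$ the $24n$ plaquettes at distance $3n$ from $p$.

For each such plaquette $f$, the block $D_n(f)$ is a subgraph of $A_a$, and both $p_a$ and $q_a$ lie in its outer face. By (i), every term in (12) is therefore at most $B_n$. Hence $B_{4n}\le192\,n^2B_n^2$, or

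$$
v_{4n}\le v_n^2 . \tag{34}
$$

If $v_{n_0}<1$, iteration gives $B_{4^jn_0}\le v_{n_0}^{2^j}$. Since $B_n$ is nonincreasing in $n$, we obtain $B_n=O(e^{-c'\sqrt n})$.

### 6.5 The magnetization

Suppose that $v_{n_0}<1$. Choose $n$ with

$$
\sum_{\ell\ge n}8\ell B_\ell\le\frac14 ,
$$

and take $p=(\tfrac12,\tfrac12)$, so that $0\in D_n$. For $N>n$, represent the fixed boundary condition by a much larger free box in which all bonds with no end in $\Lambda_N$ are frozen. Let $y$ be an exterior site. Freeze also the bonds of $D_n$.

Take two replicas $S$ and $S'$. If $S_0S_y\ne S'_0S'_y$, then $\eta\triangle\eta'$ contains a circuit that surrounds $D_n$ and crosses no frozen bond. This circuit visits $f=p+\ell e_1$ for some $n\le\ell\le N$. It also passes to the left of $p$, so it visits one of the $8\ell$ plaquettes $f'$ at distance exactly $\ell$ from $f$.

Such a plaquette lies in the outer face of $D_\ell(f)$, and hence $b(f,f')\le B_\ell$ by (i). Averaging (25), we find that $S_0S_y\ne S'_0S'_y$ has probability at most $1/4$.

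In the system with $D_n$ frozen, we therefore have $g(0,y)\ge[\langle S_0S_y\rangle^2]\ge1/2$. We unfreeze the at most $8n^2$ bonds of $D_n$ using (ii). By (6),

$$
m_N\ge\tfrac14\,\kappa^{16n^2}\qquad\text{for all }N>n. \tag{35}
$$

Thus $m(\beta)>0$.

The set of $\beta$ for which some $v_n<1$ is open. By (i), it contains every value larger than one of its elements. It is also nonempty. Indeed,

$$
B_1=\mathbb E\,(1+\tau)^{2/3}(1-\tau)^{1/3},
$$

where $\tau$ is the product of the four $t_e$ around a plaquette. As $\beta\to\infty$ we have $|\tau|\to1$ in probability, so $B_1\to0$.

The set is therefore an interval $(\beta_\mu,\infty)$ with $\beta_\mu<\infty$, and (35) gives $\beta_c\le\beta_\mu$. This proves (d) and completes the proof of Theorem 3. ∎

## 7. Summary and discussion

We have proved the inequalities (11) and (12) for planar Ising spin glasses with independent pair interactions on the Nishimori line. Their proofs use no property of the bond distribution beyond condition (2).

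On the square lattice with the distributions (8), they show that the correlation length diverges at $\beta_\xi$ and satisfies (14). This is the bound $\nu\ge1$, up to a logarithm, for the actual decay rate of the averaged correlation. At the multicritical point, both (15) and (16) hold. The system there is thus neither a paramagnet with exponentially decaying spin correlations nor a ferromagnet with rapidly decaying disorder correlations.

Both criteria concern finite systems. A single verified inequality $\varphi_L(\beta)<1$ proves $\beta<\beta_c$, and a single verified inequality $v_n(\beta)<1$ proves $\beta>\beta_c$. The best bounds obtainable in this way converge to $\beta_\xi$ and $\beta_\mu$ as the allowed system size grows.

The first criterion also has a consequence away from the Nishimori line. By (4), if the bonds have distribution $P_\beta$, then the averaged correlation at any temperature is at most $g(0,x)$ in absolute value, in every free box. For $\beta<\beta_\xi$ it therefore decays exponentially, uniformly in the temperature.

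Several questions remain open.

- We have not proved that $\beta_\xi=\beta_c=\beta_\mu$, as is expected, or that $m(\beta_c)=0$. An intermediate critical phase is reported on the Nishimori line of clock models with five or more states [21]. Excluding it here should therefore require a property special to Ising spins.
- The exponents in (15) and (16) are not expected to be sharp. The sum shown to diverge is that of $[\,|\langle S_0S_x\rangle|\,]$, not that of $[\langle S_0S_x\rangle]$.
- The identity (17) depends on planarity, so the present argument does not cover three or more dimensions.

## Appendix A: Derivation of properties (i) and (ii)

Fix all weights except $t_e\in[-1,1]$. The quantities $Z(t)$, $Z_A(t)$ and $Z(t^\gamma)$ are affine in $t_e$. Hence

$$
|Z_A|,\qquad Z_A^2/Z,\qquad-Z(t)^{2/3}Z(t^\gamma)^{1/3}
$$

are convex functions of $t_e$, where $Z_A^2/Z$ is taken to be $0$ if $Z=0$. Their averages over the sign of $t_e$ are even and convex, and therefore nondecreasing in $|t_e|$.

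An absent bond has $|t_e|=0$ and a frozen bond has $|t_e|=1$. In (8), the ratio $\cosh\beta'J/\cosh\beta J$ increases with $|J|$ when $\beta'>\beta$. Thus $|J|$, and with it $|t_e|=\tanh\beta|J|$, is stochastically nondecreasing in $\beta$. Property (i) now follows from (5) and (7).

For (ii), write $Z_A=a+t_ea'$. The average of $|Z_A|$ over the sign of $t_e$ is

$$
\max\{|a|,|t_e||a'|\}\ge|t_e|\max\{|a|,|a'|\}.
$$

The last maximum is the corresponding average for the frozen bond. Averaging over $|t_e|$ and over the other bonds gives (ii).

## Appendix B: Derivation of eq. (17)

By (3), both sides of (17) are sums over pairs $(F,F')$ of bond sets. A pair has weight $\prod_Ft_e\prod_{F'}t_e$, multiplied by $-1$ for each crossing of $F$ by $\gamma$. The boundaries are as follows.

- On the left, $\partial F=x+I$ and $\partial F'=\emptyset$.
- In the $i$-th term on the right, $\partial F=x+i$ and $\partial F'=I\setminus i$. This term carries the extra sign $(-1)^{|I_{<i}|}$.

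In all cases $D=F\triangle F'$ satisfies $\partial D=x+I$. We compare the two sides at fixed $D$.

At each interior site, pair up the incident bonds of $D$ without crossings, by a rule that depends only on $D$. At $x$, count the initial piece of $\gamma$ as one more bond. After a small separation near the sites, $D$ becomes a collection of disjoint curves. It consists of closed loops, one curve $\pi$ from $x$ to a terminal $i_0\in I$, and arcs joining the other terminals of $I$ in pairs.

Let $\alpha$ be an arc with ends $i<j$. The following three statements are equivalent:

1. $i<i_0<j$.
2. The number of elements of $I$ strictly between $i$ and $j$ is odd.
3. The curve $\gamma$ crosses $\alpha$ an odd number of times.

Statements 1 and 2 are equivalent because no other arc crosses $\alpha$. Statements 1 and 3 are equivalent because $\gamma\cup\pi$ joins a boundary point between $k$ and $1$ to the terminal $i_0$, while $\pi$ does not meet $\alpha$.

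Switching $\alpha$ as in (23) preserves $D$ and the product of the weights $t_e$. It changes the crossing sign of $F$ exactly when these three statements hold.

Consider a pair in the $i$-th term on the right, with $i\ne i_0$. Switching the arc from $i$ to its partner $j$ gives a pair in the $j$-th term. The numbers $|I_{<i}|$ and $|I_{<j}|$ differ by one more than the number of elements of $I$ strictly between $i$ and $j$. By the equivalence of statements 2 and 3, the two pairs have opposite total signs. All terms with $i\ne i_0$ therefore cancel.

For $i=i_0$, switching all the arcs is a bijection onto the pairs on the left. It changes the crossing sign once for each arc with one end before $i_0$ and one end after it. The number of such arcs has the parity of $|I_{<i_0}|$, because the remaining elements of $I_{<i_0}$ are paired among themselves. This is exactly the extra sign on the right, and (17) follows. ∎
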